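# Byzantine Vector Consensus with Restricted Rounds and Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ processes in an asynchronous complete network holds a vector in $\mathbf R^d$, and up to $f$ of the processes are Byzantine. In the simplest algorithms for approximate *Byzantine vector consensus* (BVC), a process repeatedly sends its state to everyone and computes a new state from the first $n-f$ states available to it. Vaidya and Garg stated that this round structure requires $(d+4)f+1$ processes. We ask whether the bound survives when the updates may leave the convex hull of the non-faulty states by a tiny total distance $\delta$, called the *slack*. For $d\ge2$ it does not:

- For every $\delta>0$, the condition $n>(d+3+\frac1d)f$ is necessary and sufficient.
- For $\delta=0$, every deterministic algorithm needs $n\ge(d+3+\frac1{d-1})f$. Thus the tolerable fraction of faults is discontinuous at $\delta=0$.
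- For $\delta=0$ and *symmetric* algorithms, $n\ge(d+4)f+1$ is necessary whenever $d$ is even or $d\le2f+1$. Without symmetry this bound is false: $d+4$ processes can tolerate one fault.

The algorithm for positive slack is deterministic, symmetric and memoryless. Its number of rounds is logarithmic in $1/\delta$ and independent of $n$ and $f$.

## 1 Introduction

This paper studies how many processes the simplest asynchronous algorithms for vector consensus need. Processes $p_1,\dots,p_n$ are connected pairwise by reliable FIFO channels with unbounded delays. Up to $f\ge1$ of them are Byzantine, and $n>3f$. The non-faulty inputs are points of $\mathbf R^d$ whose diameter is at most a known bound $\Delta$.

With unrestricted communication, approximate BVC is solvable if and only if $n\ge(d+2)f+1$ [1, 2]. We consider the restricted structure of [1, Section 4], which follows Dolev et al. [3].

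**Restricted round structure:** The state $v_i[0]$ of $p_i$ is its input. In round $t=1,\dots,R$, process $p_i$ takes two steps.

1. It sends $v_i[t-1]$ to all processes and waits for round-$t$ messages from $n-f-1$ others. These vectors and its own state form its *view*, a multiset of size $n-f$.
2. It computes $v_i[t]$ from its view.

The number $R$ is fixed in advance, and $v_i[R]$ is the decision. An algorithm is *symmetric* if all processes use the same deterministic function of the round number and the unlabelled view. The restricted algorithms of [1, 3] update in this way. A general algorithm may also use the identities of the senders. Our lower bounds for general algorithms allow local memory as well.

Any $f$ of the other senders in a view may be faulty. We therefore call an update *$\eta$-safe* if, for every view, the new state is within distance $\eta$ of the convex hull of any $n-2f$ vectors of the view that include the process's own state.

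**Approximate BVC with slack $\delta$:** We require two conditions.

- *$\epsilon$-Agreement:* Any two non-faulty decisions are within distance $\epsilon$.
- *Validity with slack $\delta$:* There are numbers $\delta_t\ge0$ with $\sum_t\delta_t\le\delta$ such that the updates in round $t$ are $\delta_t$-safe.

Validity keeps every non-faulty state within $\delta$ of the convex hull of the non-faulty inputs. For a memoryless rule that ignores the round number, zero slack is equivalent to keeping all non-faulty states in that hull, as required in [4], because every view can occur in round 1. Our lower bounds use validity in this round-by-round form. Some condition on intermediate states is needed, since an unconstrained real vector can encode an entire message history.

We call a condition on $n$ *sufficient* if it yields an algorithm for all $\epsilon$ and $\Delta$. We call it *necessary* if otherwise no algorithm exists once $\Delta$ is large enough. Our results are the following.

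- With any slack $\delta>0$, $\;n\ge(d+3)f+\lfloor f/d\rfloor+1$ is necessary and sufficient. (Theorems 1 and 2).
- With zero slack and $d\ge2$, $\;n\ge(d+3)f+\lceil f/(d-1)\rceil$ is necessary for deterministic algorithms. This is tight for $f=1$. (Theorems 3 and 5).
- With zero slack, $n\ge(d+4)f+1$ is necessary for symmetric algorithms if $d$ is even or $d\le2f+1$. (Theorem 4).

For example, 551 processes tolerate 100 faults in the plane with any positive slack. With zero slack, a deterministic algorithm needs at least 600, and a symmetric one needs 601.

Theorem 6 of [1] asserts that $n\ge(d+4)f+1$ is necessary and sufficient for the restricted structure. It sketches sufficiency and omits the proof of necessity, and we know of no later proof. Vaidya [4] gave a necessary condition and a different sufficient condition for synchronous iterative BVC in incomplete graphs.

The closest work on slack is by Xiang and Vaidya [5]. They proved that allowing a constant distance $\delta$ from the hull saves no processes when communication is unrestricted, in either synchronous or asynchronous systems. Known savings allow an error proportional to the spread of the inputs [5, 6]. Other work improves convergence rates [7, 8]. Here an arbitrarily small error changes the resilience.

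### Our Notations

We write $|Y|$ for the size of a multiset, $\mathcal H(Y)$ for its convex hull, $\|\cdot\|$ for the Euclidean norm, and $B$ for the closed unit ball. Following [1, 5], let
$$\Gamma_\eta(Y)=\bigcap_{T\subseteq Y,\ |T|=|Y|-f}\big(\mathcal H(T)+\eta B\big),\qquad \Gamma(Y)=\Gamma_0(Y).$$
If $|Y|\ge(d+1)f+1$, then $\Gamma(Y)\neq\emptyset$ [1, Lemma 1].

The lower bounds use the simplex with vertices $q_0=0$ and $q_j=\frac\Delta2\mathbf e_j$ for $1\le j\le d$. Its barycentric coordinates $\lambda_0,\dots,\lambda_d$ are $L$-Lipschitz, where $L=2\sqrt d/\Delta$. Disjoint faces are at distance at least $1/L$.

An *affine dependency* of points $y_j$ is a non-zero vector $(a_j)$ with $\sum a_j=0$ and $\sum a_jy_j=0$. Its two *sides* are the points with $a_j>0$ and the points with $a_j<0$. Its *Radon point* $\sum|a_j|y_j/\sum|a_j|$ lies in the convex hull of each side.

## 2 Positive Slack

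### 2.1 Necessary Condition

In each round, the adversary can *withhold* from each process the messages of any $f$ others, by delaying them until all non-faulty processes finish the round. The lower bounds combine this with the following immediate consequence of safety.

**Observation 1.** *Suppose that at most $f$ vectors of a view lie outside a closed convex set $K$, and that the process's own state lies in $K$. Then an $\eta$-safe update produces a state within $\eta$ of $K$.*

**Theorem 1.** *For every slack $\delta\ge0$, the condition $n>(d+3+\frac1d)f$ is necessary, even for randomized algorithms.*

**Proof:** We adapt the simplex construction of [4], spreading the withheld messages over $d$ groups. Let $e=\lfloor f/d\rfloor$ and suppose that $n\le(d+3)f+e$. Put $e_1=\dots=e_d=e$ and $e_0=f-(d-1)e\ge e$. Then $\sum_je_j=f+e$, and $\sum_{j\ne i}e_j\le f$ for every $i$.

Let $f$ processes be faulty. Divide the others into groups $0,\dots,d$, at least two of them non-empty, with at most $f+e_j$ processes in group $j$. Group $j$ has input $q_j$.

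In each round, the faulty processes send $q_i$ to the members of group $i$. The adversary lets each such member hear at most $f$ members of every other group. This withholds at most $\sum_{j\neq i}e_j\le f$ messages.

Apply Observation 1 to halfspaces. By induction, every non-faulty process outside group $j$ has $\lambda_j\le L(\delta_1+\dots+\delta_t)$ after round $t$. Hence the decisions in group $i$ have $\lambda_i\ge1-dL\delta$, while those in other groups have $\lambda_i\le L\delta$. They are at distance at least $1/L-(d+1)\delta$, which exceeds $\epsilon$ for large $\Delta$. $\Box$

### 2.2 Sufficient Condition

The analysis in [1] relies on a common point of the sets $\Gamma(Y)$ of any two non-faulty processes. For $n\le(d+4)f$ these sets can be disjoint. We show instead that the *volume* occupied by the states shrinks. This alone does not give agreement, because the states may become ever thinner in one direction while staying far apart in another.

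Slack lets the processes treat a thin configuration as flat, so that a lower-dimensional volume shrinks in turn. No process knows which dimension is currently relevant, so the update mixes one term for each dimension.

Define the following constants, which depend only on $d$:
$$\kappa=\frac1{1152\,d(d+1)},\qquad C=\frac{24d^2}\kappa,\qquad\theta=\frac1{(2d)^{d+1}C},$$
$$\beta_k=\frac{\theta^{2(d-k)}}{\sum_{j=0}^{d-1}\theta^{2j}}\quad(1\le k\le d),\qquad\gamma=\frac{\kappa\beta_1}8 .$$
For a parameter $0<\eta\le\Delta$, chosen later, let $\eta_k=\eta/(d\beta_k)$. Thus $\sum_k\beta_k=1$ and $\sum_k\beta_k\eta_k=\eta$.

---

**Approximate BVC algorithm with slack** for $n>(d+3+\frac1d)f$:

1. In round $t$, send $v_i[t-1]$ to all processes and collect a view $Y$.
2. Set
$$v_i[t]=\sum_{k=1}^d\beta_k\,\mathrm{centroid}\big(\Gamma_{\eta_k}(Y)\big).$$
3. Terminate after $R=1+\lceil\frac d\gamma\ln\frac\Delta\eta\rceil$ rounds.

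---

The sets in Step 2 are non-empty because $n-f\ge(d+1)f+1$. The update is $\eta$-safe because $\sum\beta_k\eta_k=\eta$. The proof of agreement uses three classical facts.

- *Helly's theorem:* A finite family of convex sets in a $k$-dimensional flat has a common point if every $k+1$ or fewer of them do.
- *John's theorem* [9]: For every non-empty compact convex $K\subset\mathbf R^d$ there is an ellipsoid $E$, possibly degenerate, with $\frac1dE\subseteq K\subseteq E$. The scaling is about the centre of $E$.
- *The centroid inequality* [10]: If $c$ is the centroid of such a set $K$, taken within its affine hull, then for every vector $u$,
$$u\cdot c\le\frac d{d+1}\max_{x\in K}u\cdot x+\frac1{d+1}\min_{x\in K}u\cdot x.\tag{1}$$

Centroids were used for consensus by Charron-Bost, Függer and Nowak [11].

Fix a set $G$ of exactly $m=n-f$ non-faulty processes. Let $X$ and $X'$ be the multisets of their states before and after some round. By safety, every new non-faulty state lies in $\mathcal H(X)+\eta B$. For $1\le k\le d$, call $X$ *$k$-thin* if all its points are within $\eta_k$ of one $k$-dimensional flat. In particular, $X$ is always $d$-thin.

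**Lemma 1.** *Let $X$ be $k$-thin. Suppose that $u\cdot x\le h$ for all $x\in X$, and that $u\cdot x\le h-g$ for at least $(k+1)f+1$ points of $X$. Then every $z\in X'$ satisfies*
$$u\cdot z\le h-\frac{\beta_k\,g}{d+1}+\eta\|u\|.$$

**Proof:** Let $Y$ be the view that produces $z$. Let $X_Y$ consist of the vectors in $Y$ that come from $G$, and let $S$ consist of those $x\in X_Y$ with $u\cdot x\le h-g$. A view misses $f$ processes, so $|X_Y|\ge n-2f\ge(k+1)f+1$ and $|S|\ge kf+1$.

Let $\pi$ be the orthogonal projection onto the flat. Consider the set $\mathcal H(\pi S)$, together with the sets $\mathcal H(\pi(T\cap X_Y))$ for all $T\subseteq Y$ of size $|Y|-f$. Any $k+1$ of the $T$'s share an element of $X_Y$, and any $k$ of them share an element of $S$. By Helly's theorem, all these sets have a common point $y$.

Since $\pi$ moves the points of $X$ by at most $\eta_k$, we have $y\in\Gamma_{\eta_k}(Y)$ and $u\cdot y\le h-g+\eta_k\|u\|$. Also, some $T$ is contained in $X_Y$, so $u\cdot x\le h+\eta_j\|u\|$ on $\Gamma_{\eta_j}(Y)$ for every $j$. This bounds the $j$-th centroid, and (1) lowers the bound by $g/(d+1)$ for $j=k$. Summing with weights $\beta_j$ proves the lemma. $\Box$

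The *size* of an ellipsoid in a $k$-dimensional space is the product of its $k$ semi-axes. The next lemma is where the threshold arises. The ellipsoid is deformed as in the usual proof of John's theorem.

**Lemma 2.** *Let $X$ be $k$-thin, and let $\pi$ be the orthogonal projection onto any $k$-dimensional subspace. Suppose that an ellipsoid $E$ in this subspace contains $\pi X$ and has all semi-axes at least $C\eta_k$. Then $\pi X'$ lies in an ellipsoid of size at most $e^{-\gamma}$ times the size of $E$.*

**Proof:** Let $A$ be $\pi$ followed by an affine map that takes $E$ to the unit ball of $\mathbf R^k$. Then $A$ is $1/(C\eta_k)$-Lipschitz. Put
$$\rho=\frac1{144d},\qquad s=\sqrt{2\rho},\qquad\sigma=\kappa\beta_k=\frac{\beta_k\,\rho}{8(d+1)},\qquad\zeta=\frac\eta{C\eta_k}=\frac\sigma{24d}.$$
Every $y\in A(X')$ has $\|y\|\le1+\zeta$.

Call a unit vector $u$ *heavy* if at most $(k+1)f$ points $y\in A(X)$ satisfy $u\cdot y\le1-\rho$. If $u$ is not heavy, then Lemma 1 applied to $x\mapsto u\cdot A(x)$ gives
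$$u\cdot y\le1-8\sigma+\zeta\le1-4\sigma\qquad\text{for all }y\in A(X').\tag{2}$$

If $u$ is heavy, then at least $m-(k+1)f$ points of $A(X)$ are at distance less than $s$ from $u$. Suppose that there were $k+1$ heavy vectors at mutual distances at least $2s$. Counting the points near them gives $(k+1)\big(m-(k+1)f\big)\le m$, so
$$m\le\Big(k+2+\frac1k\Big)f\le\Big(d+2+\frac1d\Big)f.$$
This contradicts the assumption on $n$.

A maximal family of heavy vectors at mutual distances at least $2s$ therefore has at most $k$ members. It lies in a hyperplane $\ell=0$, where $\ell(y)=a\cdot y-b$ with $\|a\|=1$ and $|b|\le1$. By maximality, $|\ell(u)|<2s$ for every heavy $u$.

Let $Q(y)=\|y\|^2+\sigma\ell(y)^2$, and consider any $y\in A(X')$.

- If $\|y\|\le1-4\sigma$, then $\ell(y)^2\le4$, so $Q(y)\le1$.
- Otherwise $u=y/\|y\|$ is heavy by (2), and $\|y-u\|\le4\sigma\le s$. Thus $|\ell(y)|\le3s$, and $Q(y)\le1+3\zeta+18\rho\sigma=1+\frac\sigma{4d}$.

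Hence $A(X')$ lies in the ellipsoid $\{Q\le1+\frac\sigma{4d}\}$. The function $Q$ is non-negative and its quadratic part has determinant $1+\sigma$. So this ellipsoid has size at most
$$\Big(1+\frac\sigma{4d}\Big)^{k/2}(1+\sigma)^{-1/2}\le e^{\sigma/8-\sigma/4}\le e^{-\gamma}.$$
Undoing the affine map completes the proof. $\Box$

**Theorem 2.** *For every slack $\delta>0$, the condition $n>(d+3+\frac1d)f$ is sufficient. The above algorithm needs $O\big(\log(2+\Delta/\min(\epsilon,\delta))\big)$ rounds, with a constant that depends only on $d$.*

**Proof:** We define a potential, show that it decreases, and then choose $\eta$.

**Part I:** For a projection $\pi$ onto a $k$-dimensional subspace, let $V(\pi X)$ be the infimum of the sizes of the ellipsoids in that subspace that contain $\pi X$. Let $V_k(X)$ be the supremum of $V(\pi X)$ over these projections, and let $V_0(X)=1$. Put $\tau_k=\eta_k/\theta$, so that $\tau_k\ge\eta$ and $\tau_{k+1}=\theta\eta_k$. Define
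$$\Phi(X)=\max_{0\le k\le d}\ \frac{V_k(X)}{\tau_1\cdots\tau_k}.$$

Let $E_0$ be the ellipsoid given by John's theorem for $\mathcal H(X)$, with semi-axes $a_1\ge\dots\ge a_d\ge0$. Projecting $\frac1dE_0$ onto its $k$ longest axes shows that
$$\Pi_k:=\frac{a_1\cdots a_k}{\tau_1\cdots\tau_k}\le d^d\,\Phi(X)\qquad(0\le k\le d).\tag{3}$$

**Part II:** We prove that
$$\Phi(X')\le\max\big(1,\ e^{-\gamma}\Phi(X)\big).\tag{4}$$
Fix $k\ge1$ and a projection $\pi$ onto a $k$-dimensional subspace. It suffices to show that $\Psi=V(\pi X')/(\tau_1\cdots\tau_k)$ is at most $e^{-\gamma}\Phi(X)$.

The semi-axes $b_1\ge\dots\ge b_k$ of $\pi E_0$ satisfy $b_j\le a_j$. Since $X'\subseteq E_0+\eta B$, the set $\pi X'$ lies in an ellipsoid with semi-axes $2\max(b_j,\eta)$. Therefore
$$\Psi\le2^k\prod_{j=1}^k\frac{\max(b_j,\eta)}{\tau_j}.\tag{5}$$

- *Case 1: $b_k<dC\eta_k$.* Since $\eta\le d\eta_k$, the last factor in (5) is at most $dC\theta$. Let $i$ be the number of indices $j<k$ with $a_j>\eta$. Since $\eta\le\tau_j$, the other factors have product at most $\Pi_i$. By (3), $\Psi\le(2d)^d\,dC\theta\,\Phi(X)=\Phi(X)/2$.

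- *Case 2: $b_k\ge dC\eta_k$, $k<d$ and $a_{k+1}>\eta_k$.* Now every $b_j\ge\eta$. By (5) and (3),
$$\Psi\le2^k\,\Pi_k=2^k\,\Pi_{k+1}\,\frac{\tau_{k+1}}{a_{k+1}}\le(2d)^d\,\theta\,\Phi(X)\le\Phi(X)/2.$$

- *Case 3: $b_k\ge dC\eta_k$, and either $k=d$ or $a_{k+1}\le\eta_k$.* Then $X$ is $k$-thin. Every ellipsoid containing $\pi X$ contains $\pi(\frac1dE_0)$, so its semi-axes are at least $C\eta_k$. Lemma 2 gives $V(\pi X')\le e^{-\gamma}V(\pi X)$, and hence $\Psi\le e^{-\gamma}\Phi(X)$.

Since $e^{-\gamma}\ge\frac12$, this proves (4).

**Part III:** Initially $\Phi\le(\Delta/\eta)^d$. By (4), $\Phi=1$ after $R-1$ rounds. The diameter of the states of $G$ equals $2V_1$, so it is then at most $2\tau_1$. In round $R$, every non-faulty process, whether or not it belongs to $G$, moves to within $\eta$ of the hull of these states. The decisions therefore have diameter at most
$$2\tau_1+2\eta\le\frac{4\eta}{d\theta\beta_1}.$$
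The total slack is $R\eta$, which is $O(\sqrt{\Delta\eta})$ with a constant depending only on $d$.

Take $\eta=c\,\min(\epsilon,\delta,\Delta)^2/\Delta$ for a sufficiently small $c=c(d)>0$. Then $\epsilon$-agreement and validity with slack $\delta$ both hold, and $R$ is as claimed. $\Box$

## 3 Zero Slack

Without slack, the adversary can keep the states thin without letting them become flat.

### 3.1 Necessary Condition for Deterministic Algorithms

In the next proof, some processes cannot move until others agree *exactly* on a point of a segment. A valency argument in the style of Fischer, Lynch and Paterson [12] prevents that agreement.

**Theorem 3.** *For $d\ge2$ and zero slack, $n\ge(d+3+\frac1{d-1})f$ is necessary for deterministic algorithms.*

**Proof:** Suppose that the condition fails. By Theorem 1, we may assume that $n=(d+3)f+e$, where $e\ge1$ and $(d-1)e\le f-1$.

Let $f$ processes be faulty. For $2\le j\le d$, let a *fixed group* of $f+e$ processes have input $q_j$. The remaining processes form a set $W$ of size $3f-(d-2)e\ge2f+1$, with inputs in $\{q_0,q_1\}$. Order the segment $I=[q_0,q_1]$ from left to right.

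A *configuration* consists of the round number and the local states of $W$, including any memory. When the vectors of $W$ lie in $I$, call the configuration *split* if the $f$-th vector from the left differs from the $f$-th from the right. Otherwise, call their common position its *value*. From a split configuration, the adversary schedules a round as follows.

- Each member of $W$ receives a view with at most $f$ vectors from each fixed group, and with all faulty vectors in $I$. These views may be chosen independently. Only $(d-1)e\le f-1$ messages must be withheld, so a view can also exclude any one other member of $W$. By Observation 1, the new state lies in $I$.

- A process at $q_j$ receives $q_j$ from its own group and from the faulty processes. It hears $f$ members of each other fixed group. From $W$ it receives the $f$ leftmost vectors $W^-$ and the $f$ rightmost vectors $W^+$. This withholds exactly $f$ messages. Its new state has $\lambda_i=0$ for all $i\ge2$ with $i\ne j$. By safety, it therefore lies in both $\mathcal H(\{q_j\}\cup W^-)$ and $\mathcal H(\{q_j\}\cup W^+)$. These sets meet only at $q_j$.

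Thus the fixed groups do not move while the configuration is split. A run that stays split for $R$ rounds violates agreement when $1/L>\epsilon$. Assume, then, that every such run reaches an unsplit configuration within $R$ rounds. We may let the algorithm idle after round $R$. Stop each run at its first unsplit configuration, and call the value there its *outcome*.

*Claim: Two reachable configurations of the same round that differ at only one process $p$ have a common outcome.*

To see this, withhold $p$'s messages from the rest of $W$, and give the rest of $W$ identical views in the two runs. The configurations continue to differ only at $p$. Eventually one becomes unsplit, with some value $x$. It has fewer than $f$ vectors strictly on each side of $x$, so the other configuration has at most $f$ on each side.

Continue the other run with all faulty vectors sent to $W$ equal to $x$. Apply Observation 1 to $\mathcal H(\{x,q_1,q_2,\dots,q_d\})$ and to $\mathcal H(\{q_0,x,q_2,\dots,q_d\})$. It shows that neither side of $x$ gains a process. The $(f+1)$-th vector from the left therefore remains $x$, and this run also has outcome $x$. This proves the claim.

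The initial configurations are connected by changes at one process, and the two unanimous ones have different outcomes. By the claim, some initial configuration has at least two outcomes.

Any configuration with two outcomes is split, and its successors are also connected by changes at one process. If each successor had a single outcome, the claim would make these outcomes equal, a contradiction. So some successor has two outcomes. Repeating this step keeps the run split for $R$ rounds, contrary to our assumption. $\Box$

### 3.2 Necessary Condition for Symmetric Algorithms

Any vector in an unlabelled view could be the process's own state. A symmetric algorithm with zero slack must therefore map every view $Y$ into $\Gamma(Y)$.

For even $d$, the adversary can force the states to follow the iteration in the next lemma, which is proved in Appendix A. For $d=2$ this iteration is the pentagram map of Schwartz [13].

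**Lemma 3.** *Let $d$ be even and $R\ge1$. There are tuples $x[0],\dots,x[R]$, each of $d+3$ points in $\mathbf R^d$, such that:*

1. *Any $d+1$ points of $x[t]$ are affinely independent.*
2. *$x_k[t+1]$ is the Radon point of the points $x_j[t]$ with $j\ne k$.*
3. *$x[0]$ has diameter at most $\Delta$, and $x[R]$ has diameter at least $\Delta/2$.*

For $d\le2f+1$ we instead use Sperner's lemma, a standard tool for asynchronous lower bounds [14]. We need its consequence that a continuous map between two simplices of equal dimension is onto if it sends every face into the corresponding face.

**Theorem 4.** *Suppose that $d$ is even or $d\le2f+1$. With zero slack, $n\ge(d+4)f+1$ is necessary for symmetric algorithms.*

**Proof:** By Theorem 1, it suffices to rule out $(d+3)f<n\le(d+4)f$. Let $f$ processes be faulty.

**Part I: $d$ is even.** Divide the non-faulty processes into $d+3$ non-empty groups of size at most $f$. Place one group at each point of the tuple $x[0]$ from Lemma 3.

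Suppose that the groups occupy $x[t]$, with indices taken modulo $d+3$. From the group at $x_{k-1}[t]$, withhold the messages of the group at $x_k[t]$, and let the faulty processes send it $x_k[t+1]$. For each $j\neq k$, this Radon point lies in $\mathcal H(\{x_i[t]:i\ne j,k\})$. So at most $f$ vectors of the view lie outside that hull, and the new state $z$ lies in it.

The points $x_i[t]$ with $i\neq k$ have a unique affine dependency $a$ up to scale, and it has no zero entry. The weight vectors expressing $z$ as their convex combination form a segment $\{w+sa:s^-\le s\le s^+\}$. We have just shown that each entry vanishes somewhere on this segment. An entry with $a_j>0$ can vanish only at $s^-$, and an entry with $a_j<0$ only at $s^+$. Thus $z$ lies in the hulls of both sides. Since the dependency is unique, $z=x_k[t+1]$.

By induction the groups occupy $x[R]$ after $R$ rounds. This violates agreement when $\Delta>2\epsilon$.

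**Part II: $d\le2f+1$.** Partition $q_0,\dots,q_d$ into two faces with $r_1$ and $r_2$ vertices, where $1\le r_g\le f+1$. Divide the non-faulty processes into two teams of sizes $m_1$ and $m_2$, with $r_gf\le m_g\le(r_g+1)f$. We prove the following statement by induction on $t$.

> For $g=1,2$, face $g$ contains a set $S_g$ of $r_g$ affinely independent points. Every assignment of the members of team 1 to points of $S_1$, and of team 2 to points of $S_2$, occurs after round $t$ of some execution.

For $t=R$ this violates agreement when $1/L>\epsilon$. For $t=0$ it holds by the choice of inputs.

For the inductive step, consider team 1. Write $r=r_1$, $S_1=\{y_1,\dots,y_r\}$ and $s=n-f-r_2f$. Note that $s-f\le m_1\le s$.

For a non-negative integer vector $w=(w_1,\dots,w_r)$ with sum $s$, let $Y(w)$ contain $w_j$ copies of $y_j$ and $f$ copies of each point of $S_2$. Let $z(w)$ be the state computed from $Y(w)$ in round $t+1$. Since $S_1\cup S_2$ is affinely independent and $z(w)\in\Gamma(Y(w))$,
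$$z(w)\in\mathcal H(\{y_j:w_j>f\}).\tag{6}$$

The vectors $w$ are the vertices of the standard (Freudenthal) triangulation of the simplex $\{w\ge0:\sum w_j=s\}$. In this triangulation, each coordinate varies by at most 1 over a cell. Extend $z$ linearly on the cells. By (6), the extension sends each face into the corresponding face of $\mathcal H(S_1)$, so it is onto. Hence the $r$ vertices of some cell have affinely independent images. These images form the new set $S_1'$.

Let $w^0$ be the coordinatewise minimum over this cell. For each $j$, some point of $S_1'$ puts positive weight on $y_j$. By (6), some vertex of the cell has $w_j\ge f+1$, and so $w^0_j\ge f$. A vertex attaining the minimum in the first coordinate exceeds $w^0$ by at most 1 in each other coordinate. Therefore $\sum_jw_j^0\ge s-(r-1)\ge s-f$.

Choose an integer vector $h$ with sum $m_1$ and all entries at least $f$, such that $h\le w^0$ or $h\ge w^0$. This is possible because $m_1\ge rf$. Every vertex $w$ of the cell then satisfies
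$$\sum_j\min(w_j,h_j)\ \ge\ \min\Big(m_1,\sum_jw_j^0\Big)\ \ge\ s-f.\tag{7}$$

Do the same for team 2. By induction, some execution has $h_j$ members of team 1 at $y_j$ after round $t$, and the corresponding distribution for team 2.

Any member of team 1 can now be given the view $Y(w)$, for any vertex $w$ of the cell. It hears $f$ processes at each point of $S_2$. It hears $\min(w_j,h_j)\ge1$ processes at each $y_j$, including itself at its own point. By (7), the faulty processes can supply the rest. Thus each member can independently be moved to any point of $S_1'$. The same holds for team 2, which completes the induction. $\Box$

### 3.3 Sufficient Condition for One Fault

Suppose that the sets $\Gamma(Y)$ of the non-faulty processes intersect pairwise, and that each process moves to the centroid of its set. For two processes, apply (1) with $u$ to one set and with $-u$ to the other, bounding both minima at a common point. This shows that the diameter of the states shrinks by a factor $d/(d+1)$.

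If $n\ge(d+4)f+1$, any two views share $(d+1)f+1$ non-faulty states, so their sets $\Gamma(Y)$ intersect. This recovers the sufficient condition of [1] and shows that Theorem 4 is tight. Identities and round numbers allow us to go below that bound.

**Theorem 5.** *For $f=1$, $d\ge2$ and zero slack, $n\ge d+4$ is sufficient. The algorithm is deterministic and keeps only its state and the round number.*

**Proof:** Only $n=d+4$ remains to be treated. The algorithm first runs one phase for each process $p_g$. During that phase $p_g$ keeps its state.

When another process *jumps*, it selects $d+2$ vectors of its view, including its own and excluding that of $p_g$, and moves to a Radon point of them. This is 0-safe, since deleting one vector leaves one side intact. A process that does not jump keeps its state. A phase has three stages:

1. The processes other than $p_g$ jump one at a time, in separate rounds.
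2. They all jump in the same round.
3. They all jump again.

After the last phase, every process repeatedly moves to the centroid of $\Gamma(Y)$.

Choose $g$ so that the set $G$ of the other $d+3$ processes is non-faulty. By safety, the hull of the states of $G$ never grows. We claim that these states lie in a hyperplane after phase $g$. Suppose not, so that they affinely span $\mathbf R^d$ throughout the phase. Call them *degenerate* if some $d+1$ of them are affinely dependent.

*Stage 1 ends with degenerate states.* Consider a jump by $p$. If $p$ has coefficient zero in the dependency it uses, the other $d+1$ selected states are dependent and remain so. Otherwise $p$ moves into the hull of the opposite side. If that side has at most $d$ points, the result is degenerate. If it has $d+1$ points, then $p$ is itself the Radon point, lies in the hull of the others, and does not move.

Thus jumps preserve degeneracy. Non-degenerate states become degenerate no later than the turn of a process at a vertex of their hull.

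*Radon points are unique in Stages 2 and 3.* Suppose that $d+2$ of the states lie in a hyperplane at the start of either stage. The remaining state then has coefficient zero in every dependency, so all of $G$ jumps into that hyperplane. This contradicts our supposition. Hence any $d+2$ of the states have a unique dependency up to scale.

*Stage 2 creates two equal states.* A dependent set of $d+1$ states lies in two of the $d+3$ subsets of size $d+2$. These two subsets have the same Radon point. So the $d+3$ processes jump to at most $d+2$ points.

*Stage 3 leaves at most two distinct states.* A subset containing both equal states has their common position as its Radon point. The other two subsets are the same multiset.

Two points lie in a hyperplane because $d\ge2$. This contradiction proves the claim.

After the phases, any two non-faulty views share $d+1$ states of $G$. These lie in a hyperplane, so they have a Radon point, which belongs to both sets $\Gamma(Y)$. Each centroid round therefore shrinks the diameter by a factor $d/(d+1)$, and a fixed number of such rounds gives $\epsilon$-agreement. $\Box$

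## 4 Summary

For the restricted asynchronous round structure, approximate BVC with any positive slack is solvable exactly when $n>(d+3+\frac1d)f$. In every dimension $d\ge2$, removing the slack strictly lowers the asymptotic fraction of faults that deterministic algorithms can tolerate. The bound $(d+4)f+1$ stated in [1] holds for symmetric algorithms with zero slack when $d$ is even or $d\le2f+1$. It can fail if either symmetry or zero slack is given up.

Two cases with zero slack remain open. For symmetric algorithms, we have not treated odd $d\ge2f+3$. For general deterministic algorithms with $f\ge2$, our bounds do not meet; in the plane, the least number of processes is $6f$ or $6f+1$. The constant in the round bound of Theorem 2 is $d^{O(d^2)}$, and we have not tried to optimize it or the local computation.

## Appendix

### A Proof of Lemma 3

By a theorem of Clebsch, the pentagram map sends a pentagon to a projectively equivalent pentagon. Higher-dimensional versions are considered in [15]. Guided by this fact, we construct tuples on which the iteration is a fixed linear map, and we give that map an eigenvalue close to $-1$.

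**An identity.** Let $N=d+3$, which is odd. Choose increasing angles $\phi_k$, $k\in\mathbf Z$, with $\phi_{k+N}=\phi_k+\pi$. Define
$$\alpha_k=\phi_{k+1}-\phi_k,\qquad\mu_k=\cot\alpha_{k-1}+\cot\alpha_k,$$
$$g_k=(-1)^k(\cos\phi_k,\sin\phi_k),\qquad M_{kj}=|\sin(\phi_k-\phi_j)|.$$
All of these depend only on the indices modulo $N$. For $g_k$ this uses that $N$ is odd. Also $\mu_k>0$, because $\alpha_{k-1}+\alpha_k<\pi$.

Let $D=\mathrm{diag}(\mu_k)$, and define the operator $J$ by
$$(Jy)_k=\frac{y_{k+1}}{\sin\alpha_k}+\frac{y_{k-1}}{\sin\alpha_{k-1}}-\mu_ky_k.$$
By the addition formulas, $(Jy)_k=0$ whenever $y_i=a\cos\phi_i+b\sin\phi_i$ for $i=k-1,k,k+1$.

Column $j$ of $M$ equals $\sin(\phi_k-\phi_j)$ for $j\le k\le j+N$. Applying $J$ to it gives 0 for $j<k<j+N$, and gives 2 for $k=j$. Hence $JM=2I$ as $N\times N$ matrices.

Let $U$ be the plane of vectors $(a\cdot g_k)_k$ with $a\in\mathbf R^2$. Because the signs alternate, the same addition formulas give $Jy=-2Dy$ for $y\in U$. Therefore the invertible matrix $K=MD$ acts as $-1$ on $U$.

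**The linear map.** The matrix $K$ is non-negative, with positive off-diagonal entries. By the Perron–Frobenius theorem, it has a positive eigenvector $c$ whose eigenvalue $\Lambda>0$ is the spectral radius. Put
$$P_{kj}=\frac{M_{kj}\,\mu_jc_j}{\Lambda c_k}.$$
Then $P$ is stochastic and invertible, and it is self-adjoint for the inner product with weights $\mu_kc_k^2$. It acts as $-1/\Lambda$ on the plane $\{(y_k/c_k)_k:y\in U\}$. The orthogonal complement of this plane is
$$Z=\Big\{y:\sum_k\mu_kc_ky_k\,g_k=0\Big\}.$$
This space has dimension $d+1$ and is invariant under $P$. It contains every eigenvector whose eigenvalue differs from $-1/\Lambda$, including the all-ones vector $\mathbf 1$.

Call a tuple $x$ of $N$ points in $\mathbf R^d$ *adapted* if its $d$ coordinate vectors and $\mathbf 1$ form a basis of $Z$. If $x$ is adapted, so is $Px$.

The affine dependencies of an adapted tuple are the vectors $(\mu_jc_j\,a\cdot g_j)_j$ with $a\ne0$. Such a vector vanishes at $k$ exactly when $a\perp g_k$. In that case the absolute values of its entries are proportional to $M_{kj}\mu_jc_j$. It therefore has no other zero entry, and its Radon point is $(Px)_k$. Thus $x[t]=P^tx$ satisfies properties 1 and 2.

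**Slow convergence.** Let $\alpha_0=\alpha_2=(\pi-(N-2)\alpha)/2$, and let the other $N-2$ gaps equal $\alpha$. As $\alpha\to0$, the matrix $M$ tends to the adjacency matrix of the complete bipartite graph with parts $\{1,2\}$ and $\{3,\dots,N\}$. Each $\alpha\mu_k$ tends to 1 or 2.

So $\alpha K$ tends to an irreducible non-negative matrix with bipartite support. The spectrum of this limit is symmetric about zero, and its spectral radius is positive. By continuity of eigenvalues, $\Lambda\to\infty$ and $P$ has a real eigenvalue $\xi\to-1$.

Choose $\alpha$ so small that $\xi<0$, $\xi\ne-1/\Lambda$ and $|\xi|^R\ge\frac23$. An eigenvector for $\xi$ is non-constant and lies in $Z$. Scale it to have range $\frac34\Delta$, and use it as the first coordinate vector of $x$. Complete $x$ to an adapted tuple, scaling the other coordinates so that its diameter is at most $\Delta$. The first coordinate of $P^Rx$ has range $\frac34|\xi|^R\Delta\ge\Delta/2$, which gives property 3. $\Box$
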